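\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}(n,\tfrac12)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\tO}{\tilde O}

\title{Tight Exponents for Graph Tensors\\ in the Injective Norm and the SOS Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed graph $H=(V,E)$ with $r\ge2$ marked vertices and no isolated vertices defines a tensor $T_H\in(\R^n)^{\otimes r}$, whose entries are signed counts of rooted copies of $H$ in $\Gn$. Examples are the parity tensors of Frieze and Kannan and the term that Raghavendra and Schramm use to correct the degree-4 planted clique witness.

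We show that with high probability the injective norm of $T_H$ is $n^{(|V|-\kappa)/2}$ up to polylogarithmic factors, where $\kappa$ is the size of a minimum vertex multiway cut of the marked vertices. We also show that, at every fixed even degree at least $2r$, the Sum-of-Squares relaxation of this norm has exponent $(|V|-\kappa^*)/2$, where $\kappa^*$ is the \emph{fractional} multiway cut number. So the relaxation finds the true exponent exactly when the multiway cut linear program of $H$ has no integrality gap. A polynomial-time algorithm that certified a smaller exponent than the relaxation would detect planted cliques of size $n^{1/2-\Omega(1)}$ with constant advantage.
\end{abstract}

\section{Introduction}

The planted clique problem asks us to tell $G\sim\Gn$ from a random graph with a large clique added. Spectral methods succeed for cliques of size $\Omega(\sqrt n)$ \cite{AKS98}. Raghavendra and Schramm \cite{RS15}, and independently Hopkins, Kothari and Potechin \cite{HKP15}, showed that the degree-4 Sum-of-Squares (SOS) relaxation improves on this by at most logarithmic factors. Barak et al.\ \cite{BHK16} then proved a lower bound of $n^{1/2-o(1)}$ at every constant degree.

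Two tensors built from the $\pm1$ adjacency matrix $A$ appear in \cite{RS15}. The first, discussed there as motivation, is the \emph{parity tensor}, with entries $\prod_{i<j\le r}A_{a_ia_j}$. Its injective norm is $\tO(\sqrt n)$, and an algorithm that maximized it would find cliques of size about $n^{1/r}$ \cite{FK08,BV09}. The second has entries $\sum_vA_{va}A_{vb}A_{vc}A_{vd}$, and is the term added to the witness to make it positive semidefinite. It is the off-diagonal part of the form $\|Ax\|_4^4$, and SOS is good at bounding such $2$-to-$4$ norms \cite{BBH12}. Raghavendra and Schramm remark that the $2$-to-$4$ norm problem resembles planted clique, at least superficially.

The two tensors come from the same random signs by the same recipe, yet one appears hard and the other is easy. The recipe takes a graph $H=(V,E)$, the \emph{shape}, and a set $R\subseteq V$ of $r$ \emph{terminals}. It produces the multilinear form
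\begin{equation}\label{eq:tensor}
T_H(x)=\sum_{\phi:V\hookrightarrow[n]}\ \prod_{t\in R}x_t(\phi(t))\prod_{uv\in E}A_{\phi(u)\phi(v)},
\qquad x=(x_t)_{t\in R},\quad x_t\in\R^n ,
\end{equation}
where the sum is over injective maps. We call $T_H$ a \emph{graph tensor}. The parity tensor comes from a clique, and the correction term from a star.

This raises two questions. How large is the injective norm of $T_H$ for a general shape? And for which shapes can SOS certify it? Both answers are cut parameters. Let $\kappa$ be the least number of vertices, terminals allowed, whose deletion leaves no path between two terminals. Let $\kappa^*$ be the value of the natural linear relaxation of this problem.

\begin{theorem}\label{thm:main}
Fix a shape $H$ with $r\ge2$ terminals and no isolated vertices, an even $D\ge2r$, and $\varepsilon>0$. With probability $1-o(1)$ over $G\sim\Gn$:
\begin{itemize}
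\item the injective norm of $T_H$ is $n^{(|V|-\kappa)/2}$, up to polylogarithmic factors;
\item its degree-$D$ SOS relaxation has value between $n^{(|V|-\kappa^*)/2-\varepsilon}$ and $\tO(n^{(|V|-\kappa^*)/2})$.
\end{itemize}
Moreover, a polynomial-time algorithm that certified the bound $n^{(|V|-\kappa^*)/2-\varepsilon}$ with probability $1-o(1)$ would detect planted cliques of size $n^{1/2-\Omega(1)}$ with constant advantage.
\end{theorem}

The table gives some examples.
\begin{center}
\begin{tabular}{llcccc}
shape & terminals & $\kappa$ & $\kappa^*$ & injective norm & SOS value\\ \hline
$K_{1,4}$ & the leaves & $1$ & $1$ & $n^2$ & $n^2$\\
$K_r$ & all & $r-1$ & $r/2$ & $n^{1/2}$ & $n^{r/4}$\\
$C_5$ & all & $3$ & $5/2$ & $n$ & $n^{5/4}$\\
$K_{m,r}$ & side of size $r$ & $\min(m,r-1)$ & $\min(m,r/2)$ & $n^{\max(r,\,m+1)/2}$ & $n^{\max(r,\,m+r/2)/2}$
\end{tabular}
\end{center}
For every shape, the SOS lower bound comes from a pseudo-clique of size nearly $\sqrt n$. So for graph tensors the link to planted clique is exact: planted clique accounts for the whole gap between the two exponents. When all vertices are terminals, $\kappa$ is the vertex cover number. The true exponent is therefore NP-hard to compute from $H$, while the SOS exponent is the value of a linear program.

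The closest earlier results are of two kinds. Frieze and Kannan \cite{FK08} and Brubaker and Vempala \cite{BV09} bound the injective norm when $H$ is a clique of terminals, and reduce planted clique to approximating it. Our hardness statement is a version of that reduction for all shapes. Ahn, Medarametla and Potechin \cite{AMP16} show that the norm of a graph \emph{matrix} is governed by a minimum vertex separator. Another proof is in \cite{BLNH25}, and the exact logarithmic factors are in \cite{XFQT26}. These bounds apply to the flattenings of $T_H$, but flattenings cannot give an exponent below $(|V|-\kappa^*)/2$. Our theorem does not subsume the matrix results, because their rows may be indexed by tuples, while each of our modes is indexed by one vertex.

Much more is known for tensors with independent entries or independent summands, both about injective norms \cite{BGJ24,Boe24,DW26} and about SOS values \cite{HSS15,GM15,BGL17}. Multiway cuts also arise for random tensor networks. Hu, Lin and Nechita \cite{HLN26} obtain them for the R\'enyi-2 multi-entropy. Mori and Yoshida \cite{MY26} relate the largest overlap with a product state to a minimal tripartition, with proofs for small networks. We know of no earlier result that gives either exponent for general shapes.

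The main new step is the upper bound on the injective norm. The SOS upper bound uses a path packing theorem of Iwata, Yamaguchi and Yoshida \cite{IYY17}, and the SOS lower bound uses the pseudoexpectation of \cite{BHK16}.

\subsection{Notation}
For $a\ne b$, the entry $A_{ab}$ is $1$ if $ab$ is an edge of $G$ and $-1$ otherwise, and $A_{aa}=0$. For a labelling $\phi$ and an edge $e=uv$ we write $A_{\phi(e)}=A_{\phi(u)\phi(v)}$. The Euclidean norm of an array is $\|\cdot\|_2$, and $1_S$ is the indicator of $S$. The symbols $\lesssim$ and $\gtrsim$ hide constants, and $\tO$ also hides powers of $\log n$. These may depend on the shape, on $D$ and on $\varepsilon$. We assume that $n$ is large.

\subsection{Organization}
Section~\ref{sec:overview} states the result formally and introduces the objects used to prove it. Section~\ref{sec:main} proves the theorem, assuming one inequality for Gaussian networks, which is proved in Section~\ref{sec:conc}. Appendix~\ref{app:known} states the probabilistic results that we quote and contains one deferred proof.

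\section{Preliminaries and Proof Overview}\label{sec:overview}

\subsection{The SOS Relaxation of the Injective Norm}

From now on, a shape is a simple graph $H=(V,E)$ without isolated vertices, with a set $R\subseteq V$ of $r\ge2$ terminals. The injective norm $\|T\|_{\inj}$ is the maximum of $T(x)$ over unit vectors $x_t\in\R^n$.

For even $D\ge2r$, a \emph{degree-$D$ pseudoexpectation} is a linear functional $\pE$ on polynomials in $x$ of degree at most $D$ such that
\[
\pE[1]=1,\qquad \pE[p^2]\ge0\ \ (\deg p\le D/2),\qquad \pE\big[(\|x_t\|_2^2-1)p\big]=0\ \ (t\in R,\ \deg p\le D-2).
\]
The SOS value is $\|T\|_D=\sup_{\pE}\pE[T(x)]$. It is a norm, it does not increase with $D$, and it is at least $\|T\|_{\inj}$. Both norms are invariant under sign changes of the coordinates in each mode. By averaging over such changes, neither norm increases when $T$ is restricted to a product of coordinate sets.

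An \emph{$R$-path} is a path in $H$ that joins two distinct terminals and contains no other terminal. Define
\[
\kappa^*=\min\Big\{\sum_{v\in V}z_v\ :\ z\ge0,\ \ \sum_{v\in P}z_v\ge1\text{ for every $R$-path }P\Big\},
\]
and let $\kappa$ be the same minimum over $z\in\{0,1\}^V$. Put $\alpha=(|V|-\kappa)/2$ and $\alpha^*=(|V|-\kappa^*)/2$.

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
Fix a shape $H$, an even $D\ge2r$ and $\varepsilon\in(0,1)$, and put $\delta=\varepsilon/(2|V|)$. There is a constant $C=C(H)$ for which the following hold, where $G\sim\Gn$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, $\ n^{\alpha}(\log n)^{-C}\le\|T_H\|_{\inj}\le n^{\alpha}(\log n)^{C}$.
\item[(b)] With probability $1-o(1)$, $\ n^{\alpha^*-\varepsilon}\le\|T_H\|_{D}\le n^{\alpha^*}(\log n)^{C}$.
\item[(c)] Suppose a polynomial-time algorithm outputs an upper bound on $\|T_H\|_{\inj}$ for every graph, and its output on $G$ is at most $n^{\alpha^*-\varepsilon}$ with probability $1-o(1)$. Then there is a randomized polynomial-time test that accepts $G$ with probability $o(1)$, and accepts with probability $\Omega(1)$ when a random clique of size $\lceil n^{1/2-\delta}\rceil$ is planted.
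\end{enumerate}
\end{theorem}

As in \cite{FK08,BV09,AMP16}, it helps to give each vertex of $H$ its own labels. For pairwise disjoint subsets $L=(L_v)_{v\in V}$ of $[n]$, let $T_L$ be the part of the sum \eqref{eq:tensor} in which $\phi(v)\in L_v$ for all $v$. The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:partite}
Let $\|\cdot\|$ be $\|\cdot\|_{\inj}$ or $\|\cdot\|_D$.
\begin{enumerate}
\item[(a)] If $\E\|T_L\|\le\lambda$ for every $L$, then $\|T_H\|\le\tO(\lambda)$ with probability $1-o(1)$.
\item[(b)] Fix any graph $G$ and any $L$. For $s\in\{\pm1\}^E$, obtain $G^s$ by multiplying the entries of $A$ between $L_u$ and $L_v$ by $s_{uv}$, for each $uv\in E$. Then $\|T_H(G^s)\|\ge\|T_L(G)\|$ for some $s$.
\item[(c)] Let $K=\lceil\log n\rceil$ and $N=\lfloor n/(K|V|)\rfloor$. If $\Pr[\|T_L\|\ge\lambda]\gtrsim1$ when all $|L_v|=N$, then $\|T_H\|\ge\lambda/(2K)$ with probability $1-o(1)$.
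\end{enumerate}
\end{lemma}

\subsection{Fractional Multiway Cuts}

Let $d\ge3$ be odd. A \emph{wheel of order $d$} consists of a cycle, distinct vertices $c_0,\dots,c_{d-1}$ in cyclic order on it, and pairwise disjoint paths $P_0,\dots,P_{d-1}$. The path $P_i$ may have length zero. It runs from a terminal $t_i$ to $c_i$, and meets the cycle only at $c_i$.

\begin{theorem}[{\cite[Section 3]{IYY17}}]\label{thm:packing}
The program defining $\kappa^*$ has an optimal solution with values in $\{0,\frac12,1\}$. Moreover, $H$ contains a vertex-disjoint family of $R$-paths and wheels in which the number of paths plus half the total order of the wheels equals $\kappa^*$.
\end{theorem}

This is the case of their result in which every edge is an equality constraint and the terminals have distinct values. Half-integrality for vertex multiway cuts goes back to \cite{GVY04}.

For $X\subseteq V$, call a terminal $t\notin X$ \emph{lonely} if its component in $H-X$ contains no other terminal, and \emph{crowded} otherwise. Let $c(X)$ be the number of crowded terminals.

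\begin{lemma}\label{lem:formula}
$\kappa^*=\min_{X\subseteq V}\big(|X|+c(X)/2\big)$.
\end{lemma}
\begin{proof}
Weight $1$ on $X$ and weight $\frac12$ on each crowded terminal is feasible. Conversely, let $z$ be a half-integral optimum and let $X=\{v:z_v=1\}$. For each crowded $t$, take an $R$-path in $H-X$ that starts at $t$, and let $v_t$ be its first vertex of positive weight. If $v_t=v_{t'}$ with $t\ne t'$, the two initial segments would contain an $R$-path of weight at most $\frac12$. So the $v_t$ are distinct, and $\sum_v z_v\ge|X|+c(X)/2$.
\end{proof}

The lemma explains both exponents. A vertex whose label is summed freely contributes a factor $\sqrt n$, and a vertex whose label is fixed contributes $1$. Once the labels on $X$ are fixed, the vector of a lonely terminal can align with its whole component. Crowded terminals need their vectors to align with each other, which a clique of size $\sqrt n$ makes possible. The entries of a unit vector spread over that clique sum to $n^{1/4}$, so a crowded terminal costs half as much as a fixed vertex.

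\subsection{Gaussian Networks}

A single union bound over a net of vectors $x$ cannot prove the upper bound in Theorem~\ref{thm:formal}(a). The net has size $2^{\Theta(n)}$, and a given set of $\sqrt n$ vertices is a clique with probability $2^{-\Theta(n)}$. For parity tensors, \cite{BV09} avoids this by sorting the vectors by support size. Non-terminal vertices cause a further difficulty, because the sum over such a vertex may be dominated by a small set of labels that depends on $x$. We use no net over $x$. Instead we prove a more general statement by induction.

\begin{definition}
A \emph{network} $\cH=(V,E,R,m)$ is a hypergraph with nonempty, possibly repeated edges, a possibly empty set $R\subseteq V$ of terminals, and integer sizes $1\le m_v\le n$. An \emph{open set} is a set $B\subseteq V$ such that every vertex outside $B$ lies in an edge. Write $[m]^U=\prod_{v\in U}[m_v]$. Each edge $e$ carries an independent standard Gaussian array $g^e$ indexed by $[m]^e$. For vectors $x_t\in\R^{m_t}$ of norm at most $1$, define an array $F(x)$ indexed by $\psi\in[m]^B$, and a number $\cN(\cH,B)$, by
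\[
F(x)_\psi=\sum_{\phi\in[m]^V:\ \phi|_B=\psi}\ \prod_{t\in R}x_t(\phi(t))\prod_{e\in E}g^e_{\phi|_e},
\qquad \cN(\cH,B)=\E\sup_x\|F(x)\|_2 .
\]
\end{definition}

Thus $\cN(\cH,\emptyset)$ is an expected injective norm. We bound $\cN$ by solving a separate cut problem at each scale.

\begin{definition}
Given $W\subseteq V$, join two vertices of $W$ if they share an edge or both lie in $B$. Call $W$ \emph{admissible} if each resulting component contains at most one terminal. Its \emph{score} is $|W|-1$ if some component meets both $B$ and $R$, and $|W|$ otherwise. Let $\beta_\theta(\cH,B)$ be the largest score of an admissible subset of $\{v:m_v>\theta\}$, and put
\[
\Lambda(\cH,B)=\exp\Big(\frac12\int_1^n\beta_\theta(\cH,B)\,\frac{d\theta}{\theta}\Big).
\]
\end{definition}

\begin{theorem}\label{thm:network}
$\cN(\cH,B)\le\tO(\Lambda(\cH,B))$, with hidden constants depending only on $(V,E,R,B)$.
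\end{theorem}

The induction turns one terminal into an open vertex and lets the open set grow. At each step, the open set either absorbs an edge or is closed off at some scale $k$. Let $\cH_k$ be the network obtained from $\cH$ by adding $B$ as a new edge and replacing $m_b$ by $\min(m_b,k)$ for every $b\in B$.

\begin{proposition}\label{prop:step}
Suppose that $B\ne\emptyset$ and that each $b\in B$ lies in an edge $e_b$. Then
\[
\cN(\cH,B)\le\tO(1)\cdot\Big(\max_{b\in B}\cN(\cH-e_b,\,B\cup e_b)+\max_{1\le k<2n}k^{-1/2}\,\cN(\cH_k,\emptyset)\Big),
\]
with hidden constants depending only on $|B|$ and $|E|$.
\end{proposition}

Absorbing one edge at a time is also how the iterated matrix inequalities of \cite{BLNH25} work, and the choice between absorbing and cutting recalls the multiway cut algorithm of \cite{CLL09}. What matters here is that closing at scale $k$ shrinks \emph{all} of $B$ to size at most $k$. Below that scale, the factor $k^{-1/2}$ pays for deleting the terminal that we opened. Above it, $B$ has disappeared and that terminal is already cut off.

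\section{Proof of the Main Result}\label{sec:main}

We prove the two upper bounds and then the two lower bounds, all for $T_L$.

\subsection{Bounding the Injective Norm from Above}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
We use lexicographic induction on $(|R|,\ 1_{B\ne\emptyset},\ |V|+|E|)$. Each step refers to finitely many quadruples $(V,E,R,B)$, so the hidden constants do not depend on the sizes.

\emph{Case 1: $B=R=\emptyset$.} Every vertex lies in an edge, so the terms of $F$ are orthonormal. Hence $\cN\le\prod_v\sqrt{m_v}=\Lambda$.

\emph{Case 2: $B=\emptyset$ and there is $t\in R$.} Let $\cH'$ be $\cH$ with terminal set $R\setminus\{t\}$. Maximizing over $x_t$ gives $\cN(\cH,\emptyset)=\cN(\cH',\{t\})$. Let $W$ be admissible for $(\cH',\{t\})$. If its score is $|W|$, then $W$ is admissible for $(\cH,\emptyset)$. Otherwise $W\setminus\{t\}$ is admissible for $(\cH,\emptyset)$, with score $|W|-1$. So $\Lambda(\cH',\{t\})\le\Lambda(\cH,\emptyset)$, and the induction hypothesis applies.

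\emph{Case 3: some $b\in B$ lies in no edge.} Delete $b$, and call the new quantities $\cN'$ and $\Lambda'$. An admissible set for the smaller network keeps its score in the larger one. If $b\in R$, then $\cN=\cN'$ and $\Lambda\ge\Lambda'$. If $b\notin R$, then $\cN=\sqrt{m_b}\,\cN'$. In that case, for $\theta<m_b$, adding $b$ keeps a set admissible and raises its score by one. So $\Lambda\ge\sqrt{m_b}\,\Lambda'$.

\emph{Case 4: Proposition~\ref{prop:step} applies.} By induction it is enough to show that
\[
\Lambda(\cH-e,B\cup e)\le\Lambda(\cH,B)\qquad\text{and}\qquad\Lambda(\cH_k,\emptyset)\le\sqrt k\,\Lambda(\cH,B).
\]
Two vertices joined in $(\cH,B)$ are also joined in $(\cH-e,B\cup e)$, which has a larger open set. So a set admissible for the latter is admissible for the former, with no smaller score. This gives the first inequality.

The pairs $(\cH_k,\emptyset)$ and $(\cH,B)$ have the same admissible sets. Their scores differ by at most one, and agree on sets that avoid $B$. For $\theta\ge k$, no vertex of $B$ has size above $\theta$ in $\cH_k$. Thus $\beta_\theta(\cH_k,\emptyset)\le\beta_\theta(\cH,B)+1_{\theta<k}$, and integrating gives the second inequality.
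\end{proof}

\begin{proposition}\label{prop:injupper}
$\E\|T_L\|_{\inj}\le\tO(n^\alpha)$ for every $L$.
\end{proposition}
\begin{proof}
We may assume that no $L_v$ is empty. Regard $H$ as a network $\cH$ with $m_v=|L_v|$. The edges of $H$ read independent blocks of $A$, and $T_L$ is linear in each block. A Gaussian is a uniform sign times an independent magnitude of mean $\sqrt{2/\pi}$. So Jensen's inequality gives $\E\|T_L\|_{\inj}\le(\pi/2)^{|E|/2}\cN(\cH,\emptyset)$. The complement of an admissible set meets every $R$-path, so $\beta_\theta\le|V|-\kappa$ for all $\theta$. Now apply Theorem~\ref{thm:network}.
\end{proof}

\subsection{Bounding the SOS Value from Above}

Flattening $T_L$ into a matrix exploits only disjoint $R$-paths, so it misses half a unit on each wheel. We recover this by applying Cauchy--Schwarz at one terminal of each wheel, as is usual for tensors of odd order (see, e.g., \cite{HSS15}).

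\begin{proposition}\label{prop:sosupper}
$\E\|T_L\|_{2r}\le\tO(n^{\alpha^*})$ for every $L$.
\end{proposition}
\begin{proof}
Take the family from Theorem~\ref{thm:packing}. Let $I$ consist of the terminal $t_0$ of each wheel, and let $R'=R\setminus I$. Write $T_L(x)=\langle\bigotimes_{t\in I}x_t,\,f(x)\rangle$, where $f$ depends only on $(x_t)_{t\in R'}$. Every degree-$2r$ pseudoexpectation satisfies $(\pE\,T_L)^2\le\pE\|f\|_2^2$.

Expand $\|f\|_2^2$ over pairs of labellings $\phi,\phi'$ that agree on $I$, and group the pairs by the set $Z$ on which they agree:
\[
\|f(x)\|_2^2=\sum_{I\subseteq Z\subseteq V}f_Z(x).
\]
Let $H_Z$ be two copies of $H$ glued along $Z$, with the edges inside $Z$ removed, since their signs are squared. Then $f_Z$ is a sum over injective labellings of $H_Z$. Each $t\in R'$ supplies two factors, $x_t(\phi(t))$ and $x_t(\phi'(t))$, which we call \emph{slots}. They sit at the two copies of $t$, which coincide if $t\in Z$.

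Let $Y$ be the set of vertices of $Z$ that lie in $R'$ or have a neighbor outside $Z$. A \emph{link} is a path in $H_Z$ that joins two slots. A vertex of $Z\cap R'$ counts as a link of length zero, and may not be the end of a longer link.

\medskip\noindent\emph{Claim. There are $s$ vertex-disjoint links, where $|Y|+s\ge2\kappa^*$.}\medskip

Define the \emph{yield} of a subgraph of $H$ as the number of its vertices in $Y$, plus the largest number of disjoint links on copies of its vertices. Vertex-disjoint subgraphs give distinct vertices and disjoint links. So it suffices to show that each path of the family yields at least $2$, and that each wheel yields at least its order.

First, a path that starts at some $t\in R'$ and meets $Z$ yields at least $2$. Its first vertex in $Z$ belongs to $Y$, and the two copies of the segment up to that vertex form a link. Next, any path between two terminals of $R'$ yields at least $2$. Either it meets $Z$, or its two copies are disjoint links.

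Now take a wheel of order $2j+1$. Let $Q_i$ be the path from $t_i$ to $t_{i+1}$ made of $P_i$, the arc from $c_i$ to $c_{i+1}$, and $P_{i+1}$. If $c_1$ and $c_{2j}$ both lie in $Z$, the disjoint paths $P_1,P_{2j},Q_2,Q_4,\dots,Q_{2j-2}$ yield at least $2j+2$. Otherwise, by symmetry, $c_1\notin Z$. Since $t_0\in Z$, the path from $t_0$ along $P_0$ and the arc to $c_1$ contains a vertex of $Y$ before $c_1$. This vertex is not on the disjoint paths $Q_1,Q_3,\dots,Q_{2j-1}$, so the yield is at least $2j+1$. This proves the claim.

Divide the slots into a left half and a right half, each of size $|R'|$. Do this so that the two slots of each link are separated, as are the two slots of each $t\in Z\cap R'$. Then $f_Z=\langle u,M_Zu'\rangle$, where $u$ and $u'$ are tensor products of $|R'|$ of the vectors $x_t$. The polynomial $\frac12\|M_Z\|(\|u\|_2^2+\|u'\|_2^2)-f_Z$ is a sum of squares of degree at most $2r$, so $\pE f_Z\le\|M_Z\|$.

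The matrix $M_Z$ is a graph matrix of shape $H_Z$. Splitting each $L_v$, $v\notin Z$, at random between the two copies of $v$ expresses $M_Z$ as $4^{|V\setminus Z|}$ times an average of matrices covered by Fact~\ref{fact:matrix}. The graph $H_Z$ has $2|V|-|Z|$ vertices, and its isolated vertices without a slot are those of $Z\setminus Y$. Hence
\[
\E\|M_Z\|\le\tO\big(n^{(2|V|-|Y|-s)/2}\big)\le\tO(n^{2\alpha^*}).
\]
Since $\|T_L\|_{2r}^2\le\sum_Z\|M_Z\|$, the proposition follows.
\end{proof}

\subsection{The Test Vectors}

For the lower bounds, let every $L_v$ have size $N$, with $N$ large. Fix $X\subseteq V$ and a \emph{pin} $\ell_v\in L_v$ for each $v\in X$. A labelling $\psi$ of a superset of $X$ is \emph{pinned} if $\psi(v)\in L_v$ everywhere and $\psi(v)=\ell_v$ on $X$.

For a lonely terminal $t$, let $C_t$ be its component in $H-X$. Let $V_1$ be the union of these components, and let $V_0=V\setminus(X\cup V_1)$. Each edge of $H$ either meets exactly one $C_t$ or lies inside $V_0\cup X$. For a vector $\xi$, which will stand for the indicator of a clique, define $x_t$ to be zero outside $L_t$, and for $a\in L_t$ put
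\begin{equation}\label{eq:test}
x_t(a)=\begin{cases}
1_{a=\ell_t}& t\in X,\\[2pt]
\sum_{\psi:\ \psi(t)=a}\ \prod_{e\cap C_t\ne\emptyset}A_{\psi(e)}& t\text{ lonely},\\[2pt]
\xi_a& t\text{ crowded}.
\end{cases}
\end{equation}
The sum is over pinned labellings of $C_t\cup X$.

\begin{proposition}\label{prop:injlower}
With probability $\Omega(1)$, $\|T_L\|_{\inj}\gtrsim N^{\alpha}$.
\end{proposition}
\begin{proof}
Let $X$ be a minimum multiway cut, so that no terminal is crowded. Let $w=\sum_\psi\prod_{e\subseteq V_0\cup X}A_{\psi(e)}$, summed over pinned labellings of $V_0\cup X$. The polynomial $w\,T_L(x)$ in the entries of $A$ has nonnegative coefficients. Each pinned labelling $\phi$ of $V$ contributes $1$ to its constant term, by taking every $\psi$ to be a restriction of $\phi$. So its mean is at least $N^{2\alpha}$, and by Fact~\ref{fact:poly}(b) it is at least $N^{2\alpha}$ with probability at least some constant $p>0$.

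Since $H$ has no isolated vertices, distinct labellings give distinct monomials. Thus $\E w^2=N^{|V_0|}$, and $\E\|x_t\|_2^2=N^{|C_t|}$ for lonely $t$. By Markov's inequality, $|w|\prod_t\|x_t\|_2\lesssim N^\alpha$ with probability at least $1-p/2$. Dividing gives the result.
\end{proof}

\begin{lemma}\label{lem:planted}
Let $\xi$ be the indicator of a fixed set that contains the pins and has $\omega_v$ elements in $L_v$. Plant a clique on this set in a random graph. Then $\|x_t\|_2^2=\omega_t$ for crowded $t$, and
\[
\E\,T_L(x)\ge N^{|V_1|}\prod_{v\in V_0}\omega_v,\qquad
\E\|x_t\|_2^2\le\prod_{v\in C_t}(N+\omega_v^2)\quad\text{for lonely }t.
\]
\end{lemma}
\begin{proof}
The first assertion is immediate. Every monomial in $A$ now has mean $0$ or $1$. Keep only the terms of $T_L(x)$ in which $\phi$ is pinned, $\phi$ maps $V_0$ into the clique, and each $\psi$ is a restriction of $\phi$. Each such term equals $1$, which gives the bound on $\E\,T_L(x)$.

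Expand $\|x_t\|_2^2$ over pairs $\psi,\psi'$. If $\psi(v)\ne\psi'(v)$, an edge of $H$ at $v$ is sent to two different pairs of labels, and each of them occurs once. The term then has mean zero unless $\psi(v)$ and $\psi'(v)$ both lie in the clique. This leaves at most $N+\omega_v^2$ choices at each $v\in C_t$.
\end{proof}

From here on, $X$ attains the minimum in Lemma~\ref{lem:formula}. Given a number $1\le\bar\omega\le\sqrt N$, we normalize the test vectors as
\[
y_t=x_t\ \ (t\in X),\qquad y_t=N^{-|C_t|/2}x_t\ \ (t\text{ lonely}),\qquad y_t=\bar\omega^{-1/2}x_t\ \ (t\text{ crowded}).
\]
When every $\omega_v$ is replaced by $\bar\omega$, the lower bound on $\E\,T_L(y)$ from Lemma~\ref{lem:planted} becomes
\begin{equation}\label{eq:gamma}
\Gamma=N^{|V_1|/2}\,\bar\omega^{\,|V_0|-c(X)/2}\ \ge\ \bar\omega^{\,|V|-\kappa^*}.
\end{equation}

\subsection{Bounding the SOS Value from Below}

We now replace the clique by a pseudo-clique. The vectors $y_t$ have unit length only approximately, so we move them to the sphere by inverse stereographic projection.

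\begin{proposition}\label{prop:soslower}
Fix $\delta\in(0,\frac12)$ and an even $D\ge2r$. With probability $\Omega(1)$, $\|T_L\|_D\gtrsim N^{(1-2\delta)\alpha^*}$.
\end{proposition}
\begin{proof}
Apply Fact~\ref{fact:pc} to the graph induced on $\bigcup_vL_v$, with $\rho=(|V|N)^{-1/2-\delta}$ and degree $d=2rD+2|V|$. Put $\bar\omega=\rho N$. Regard the $y_t$ as polynomials in $\xi$ of degree at most one, and define
\[
q_t=1+\|y_t\|_2^2,\qquad q=\prod_{t\in R}q_t,\qquad \xi_X=\prod_{v\in X}\xi_{\ell_v}.
\]
Take the constant $\tau$ so large that every monomial in $A$ and $\xi$ of $\xi_Xq^D$ and of $\xi_Xq^{D-1}T_L(y)$ involves at most $\tau$ vertices.

We first show that whenever $\pE_G$ is nonnegative on squares,
\begin{equation}\label{eq:stereo}
2^r\,\pE_G\big[\xi_X\,q^{D-1}T_L(y)\big]\le\|T_L\|_D\cdot\pE_G\big[\xi_X\,q^D\big]
\qquad\text{and}\qquad \pE_G\big[\xi_X\,q^D\big]\ge0.
\end{equation}
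Let $o_t\in\R^n$ be a coordinate vector supported outside $L_t$, and put
\[
u_t=\frac{2y_t+(1-\|y_t\|_2^2)\,o_t}{q_t}.
\]
Then $\|u_t\|_2^2=1$ identically, and $T_L(u)=2^rT_L(y)/q$. If $\deg p\le D$, then $q^Dp(u)$ is a polynomial in $\xi$ of degree at most $2rD$, so we may define $\cL[p]=\pE_G[\xi_X^2\,q^Dp(u)]$. This functional satisfies the sphere constraints. It is nonnegative on squares, because $\cL[p^2]=\pE_G[(\xi_Xq^{D/2}p(u))^2]$ when $\deg p\le D/2$. If $\cL[1]>0$, then $\cL/\cL[1]$ is a pseudoexpectation. If $\cL[1]=0$, then $\cL[T_L]=0$ by Cauchy--Schwarz. In both cases $\cL[T_L]\le\|T_L\|_D\,\cL[1]$, which gives \eqref{eq:stereo}.

Next consider the planted model in which each vertex joins the clique independently with probability $\rho$. Let $\E^*$ be its expectation conditioned on $\xi_X=1$. For $v\notin X$, the $\omega_v$ are independent binomials of mean $\bar\omega\in[1,\sqrt N]$. All monomials in $A$ and $\xi$ have nonnegative mean, and $q^{D-1}-1$ and $T_L(y)$ have nonnegative coefficients. So Lemma~\ref{lem:planted} gives
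\[
\E^*\big[q^{D-1}T_L(y)\big]\ge\E^*\,T_L(y)\ge\Gamma .
\]
All fixed moments of $\omega_v/\bar\omega$ and of $1+\omega_v^2/N$ are bounded. By Lemma~\ref{lem:planted} and Fact~\ref{fact:poly}(a), applied conditionally on $\xi$, the same is true of each $\|y_t\|_2$. H\"older's inequality then gives $\E^*q^D\le C_0$ for a constant $C_0$.

Finally, let
\[
Q(G)=\pE_G\Big[\xi_X\Big(2^rq^{D-1}T_L(y)-\frac{\Gamma}{C_0}\,q^D\Big)\Big].
\]
This is a polynomial of bounded degree in $A$. By \eqref{eq:calib}, $\E\,Q\ge\rho^{|X|}(2^r-1)\Gamma>0$, so Fact~\ref{fact:poly}(b) gives $Q>0$ with probability $\Omega(1)$. The inequalities \eqref{eq:stereo} hold with probability $1-o(1)$. When both events occur, $\|T_L\|_D>\Gamma/C_0$. Since $\bar\omega\gtrsim N^{1/2-\delta}$, the proposition follows from \eqref{eq:gamma}.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
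The upper bounds in (a) and (b) follow from Propositions~\ref{prop:injupper} and~\ref{prop:sosupper}, Lemma~\ref{lem:partite}(a), and $\|\cdot\|_D\le\|\cdot\|_{2r}$. The lower bounds follow from Propositions~\ref{prop:injlower} and~\ref{prop:soslower} and Lemma~\ref{lem:partite}(c), because $N\gtrsim n/\log n$ and $2\delta\alpha^*\le\varepsilon/2$.

For (c), fix disjoint sets $L_v$ of size $N=\lfloor n/|V|\rfloor$. The test draws a uniform $s\in\{\pm1\}^E$, runs the algorithm on $G^s$, and accepts if the output exceeds $n^{\alpha^*-\varepsilon}$. If $G\sim\Gn$, then $G^s\sim\Gn$, and the test accepts with probability $o(1)$.

Suppose instead that a clique is planted, and put $\bar\omega=n^{1/2-\delta}/|V|$. With probability $1-o(1)$, every $\omega_v$ lies in $[\bar\omega/2,2\bar\omega]$. Condition on such a clique, and choose the pins inside it. By Lemma~\ref{lem:planted}, $\E\,T_L(y)\gtrsim\Gamma$ and $\E\|y_t\|_2^2\lesssim1$. As in Proposition~\ref{prop:injlower}, Fact~\ref{fact:poly}(b) and Markov's inequality give
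\[
\|T_L\|_{\inj}\gtrsim\Gamma\gtrsim n^{\alpha^*-\varepsilon/2}
\]
with probability $\Omega(1)$. On this event, Lemma~\ref{lem:partite}(b) shows that the test accepts with probability at least $2^{-|E|}$.
\end{proof}

\section{Concentration of Restricted Networks}\label{sec:conc}

It remains to prove Proposition~\ref{prop:step}. Fix a network and a nonempty open set $B$. A \emph{box} is a product $S=\prod_{b\in B}S_b$ with $S_b\subseteq[m_b]$. It is a \emph{$k$-box} if every side has size at most $k$. When a vertex $b$ has been specified, $F_a$ denotes the slice of an array $F$ in which $b$ has label $a$, and
\[
\|F\|_{(b)}=\sum_a\|F_a\|_2 .
\]
The proof has three steps. We bound $\|F\|_2$ by these mixed norms on the worst box of each size. We then show that the worst box can be replaced by a fixed one. On a fixed box, the mixed norm is a sum of independent terms, and standard Gaussian comparison applies.

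\begin{lemma}\label{lem:peel}
For every array $F$ indexed by $[m]^B$,
\[
\|F\|_2\le\sum_k\sum_{b\in B}\sqrt{2/k}\ \max_{S\text{ a $k$-box}}\|F1_S\|_{(b)},
\]
where $k$ ranges over the powers of two with $1\le k<2n$.
\end{lemma}
\begin{proof}
For the largest $k$, the whole index set is a $k$-box. Given a $k$-box with $k\ge2$, treat the vertices $b\in B$ in turn. At $b$, discard all but the $k/2$ slices of largest norm in the current box $S$. Each discarded slice has norm at most $\frac2k\|F1_S\|_{(b)}$, so the discarded part has squared norm at most $\frac2k\|F1_S\|_{(b)}^2$. What remains after all of $B$ is treated is a $(k/2)$-box, and we repeat. The last remaining entry is covered by the terms with $k=1$.
\end{proof}

\subsection{Proofs of Concentration}

Let $S^0=\prod_{b\in B}[\min(m_b,k)]$ be the standard $k$-box.

\begin{lemma}\label{lem:fresh}
Fix $b_0\in B$, and put $\Phi_S=\sup_x\|F(x)1_S\|_{(b_0)}$. Then
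\[
\E\max_{S\text{ a $k$-box}}\Phi_S\lesssim(\log n)^{3|E|/2}\ \E\,\Phi_{S^0}.
\]
\end{lemma}
\begin{proof}
We use four properties of $\Phi_S$, all of which follow from its definition.
\begin{enumerate}
\item[(i)] It is a seminorm in each $g^e$ when the other arrays are fixed.
\item[(ii)] It is monotone in $S$, and subadditive when one side of $S$ is split in two.
\item[(iii)] For $b\in B\cap e$, it depends on $g^e$ only through the slices $g^e_a$ with $a\in S_b$. It is unchanged when one slice is negated, since this only changes signs of entries of $F(x)$.
\item[(iv)] It is unchanged when the labels of a vertex $b\in B$ are permuted simultaneously in $S_b$ and in all the arrays.
\end{enumerate}

We move the expectations inside the maximum one edge at a time. For $E'\subseteq E$, let $\E_{E'}$ denote expectation over the arrays of $E'$. For caps $\mathbf k=(k_b)_{b\in B}$ with $0\le k_b\le m_b$, put
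\[
U(E',\mathbf k)=\E_{E'}\ \max_{S:\ |S_b|\le k_b\ \forall b}\ \E_{E\setminus E'}\,\Phi_S .
\]
This is monotone in $\mathbf k$, and it is zero if some cap is zero.

By (ii), we may take $|S_b|=k_b$ for all $b$. Let $B'$ be the set of vertices of $B$ that lie in an edge of $E'$. For $b\notin B'$, all arrays at $b$ are averaged inside the maximum, so by (iv) we may fix $S_b=[k_b]$. In particular, if $B'=\emptyset$, then $U(E',\mathbf k)=\E\,\Phi_{\prod_b[k_b]}$.

Suppose that $B'\neq\emptyset$ and that all caps are positive. Choose $b\in B'$ with the largest cap, and an edge $e\in E'$ that contains it. At most $n^{|B|k_b}$ boxes need to be considered. Let $\mathbf k'$ be $\mathbf k$ with $k_b$ replaced by $\lfloor k_b/2\rfloor$. We claim that, for a constant $C_1$ depending only on $|B|$,
\begin{equation}\label{eq:halve}
U(E',\mathbf k)\le C_1\sqrt{\log n}\ U(E'\setminus\{e\},\mathbf k)+U(E',\mathbf k').
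\end{equation}

Condition on the arrays of $E'\setminus\{e\}$, and write $g=g^e$. Let $p_S(g)=\E_{E\setminus E'}\Phi_S$, which is a seminorm satisfying (ii) and (iii). Let $\mu=\max_S\E_g\,p_S(g)$. The mean of $\mu$ over the conditioned arrays is $U(E'\setminus\{e\},\mathbf k)$.

By Markov's inequality, each closed set $\{p_S\le2\mu\}$ has Gaussian measure at least $\frac12$. Let $\Delta$ be the largest Euclidean distance from $g$ to one of these sets, over the boxes being considered. Fact~\ref{fact:gauss}(a) and a union bound give $\E_g\Delta\lesssim\sqrt{k_b\log n}$.

Now fix $g$ and $S$, and write $g=g^0+h$ with $p_S(g^0)\le2\mu$ and $\|h\|_2\le\Delta$. Call $a\in S_b$ \emph{heavy} if $\|h_a\|_2>\Delta\sqrt{2/k_b}$. At most $\lfloor k_b/2\rfloor$ labels are heavy. Split $S$ along $b$ into the box $S'$ of heavy labels and the box $S''$ of the others. By (i) and (ii),
\begin{equation}\label{eq:split}
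p_S(g)\le p_{S'}(g)+2\mu+p_{S''}(h).
\end{equation}
To bound the last term, write $h_a=\|h_a\|_2\,u_a$ with $u_a$ a unit vector. Let $g'$ be a fresh Gaussian array, and let $\zeta_a=\langle g'_a,u_a\rangle$. Using Jensen's inequality, then (iii), then Jensen's inequality again,
\[
\mu\ge\E\,p_{S''}(g')\ge\E\,p_{S''}\big((\zeta_au_a)_a\big)=\E\,p_{S''}\big((|\zeta_a|u_a)_a\big)\ge\sqrt{2/\pi}\ p_{S''}\big((u_a)_a\big).
\]
By (iii) and convexity, multiplying slices by scalars in $[0,1]$ does not increase $p_{S''}$. Since $S''$ has no heavy labels, it follows that $p_{S''}(h)\le\sqrt{\pi/k_b}\,\Delta\,\mu$. Substitute this into \eqref{eq:split}, maximize over $S$, and take expectations. The box $S'$ obeys the caps $\mathbf k'$, so we obtain \eqref{eq:halve}.

Apply \eqref{eq:halve} repeatedly to its own last term, choosing $b$ and $e$ anew each time. After at most $|B|(1+\log_2n)$ steps, some cap is zero. By monotonicity in the caps,
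\[
U(E',\mathbf k)\lesssim(\log n)^{3/2}\max_{e\in E'}U(E'\setminus\{e\},\mathbf k).
\]
Start from $E'=E$ and $k_b=\min(m_b,k)$, and use this inequality until $B'=\emptyset$. This takes at most $|E|$ rounds and proves the lemma.
\end{proof}

The last step is symmetrization followed by Gaussian comparison, a standard combination \cite{LT91}.

\begin{lemma}\label{lem:fixed}
If $b\in B$ lies in the edge $e$, then
\[
\E\sup_x\|F(x)1_{S^0}\|_{(b)}\le\sqrt k\ \cN(\cH-e,B\cup e)+\sqrt{2\pi}\ \cN(\cH_k,\emptyset).
\]
\end{lemma}
\begin{proof}
Let $f_a(x)$ be the Euclidean norm of the slice of $F(x)1_{S^0}$ in which $b$ has label $a\in S_b^0$. Condition on all arrays except $g^e$. The processes $f_a$ depend on different slices of $g^e$, so they are independent. By Fact~\ref{fact:gauss}(b), with independent standard Gaussians $\zeta_a$,
\[
\E_{g^e}\sup_x\sum_af_a(x)\le\sup_x\sum_a\E_{g^e}f_a(x)+\sqrt{2\pi}\ \E_{g^e,\zeta}\sup_x\sum_a\zeta_af_a(x).
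\]

Let $F'$ be the array of $(\cH-e,B\cup e)$. Then $F(x)_\psi=\sum_{\psi'}g^e_{\psi'|_e}F'(x)_{\psi'}$, summed over the extensions $\psi'$ of $\psi$ to $B\cup e$. Distinct extensions use distinct entries of $g^e$, so $\E_{g^e}\|F(x)\|_2^2=\|F'(x)\|_2^2$. There are at most $k$ labels $a$. By Cauchy--Schwarz, the first term on the right is at most $\sqrt k\sup_x\|F'(x)\|_2$.

For the second term, condition on $g^e$ as well. The triangle inequality gives
\[
\sum_a\big(f_a(x)-f_a(x')\big)^2\le\big\|(F(x)-F(x'))1_{S^0}\big\|_2^2 .
\]
Let $g^B$ be a new standard Gaussian array on $S^0$. By Fact~\ref{fact:gauss}(c),
\[
\E_\zeta\sup_x\sum_a\zeta_af_a(x)\le\E_{g^B}\sup_x\,\langle g^B,F(x)1_{S^0}\rangle .
\]
This inner product is the form defined by $\cH_k$, with $g^B$ on the new edge and with $x_t$ restricted to $S_t^0$ for $t\in R\cap B$. Averaging over the conditioned arrays finishes the proof.
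\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Apply Lemma~\ref{lem:peel} to $F(x)$, and take the supremum over $x$ and the expectation term by term. Bound each of the $O(\log n)$ terms by Lemma~\ref{lem:fresh}, and then by Lemma~\ref{lem:fixed} with $e=e_b$.
\end{proof}

\appendix
\section{Bounds from Earlier Work}\label{app:known}

\begin{fact}\label{fact:poly}
Let $f$ be a multilinear polynomial of degree at most $d$ in independent uniform signs.
\begin{enumerate}
\item[(a)] \cite[Chapter 3]{dlPG99} If $f$ takes values in a normed space, then $(\E\|f\|^q)^{1/q}\le C_{d,q}\,\E\|f\|$ for every $q\ge1$.
\item[(b)] \cite[Chapter 9]{OD14} If $f$ is real, then $\Pr[f\ge\E f]\ge c_d>0$.
\item[(c)] \cite{RV13,MNV16} Suppose $f$ is real and has $K$ monomials of degree $d\ge1$ on pairwise disjoint sets of variables, each with a coefficient of absolute value at least $a$. Then $\Pr[|f|<a/2]\le\eta_d(K)$, where $\eta_d(K)\to0$ as $K\to\infty$.
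\end{enumerate}
\end{fact}

\begin{fact}[see \cite{LT91}]\label{fact:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] (Isoperimetry.) A standard Gaussian vector is at distance more than $u$ from a closed set of measure at least $\frac12$ with probability at most $e^{-u^2/2}$.
\item[(b)] (Symmetrization.) For independent processes $f_a$ and independent standard Gaussians $\zeta_a$,
$\E\sup_x\sum_a(f_a(x)-\E f_a(x))\le\sqrt{2\pi}\,\E\sup_x\sum_a\zeta_af_a(x)$.
\item[(c)] (Sudakov--Fernique.) If centered Gaussian processes satisfy $\E(X_x-X_{x'})^2\le\E(Y_x-Y_{x'})^2$ for all $x,x'$, then $\E\sup_xX_x\le\E\sup_xY_x$.
\end{enumerate}
\end{fact}

We use the graph matrix bound in its partite form.

\begin{fact}[\cite{AMP16}; see also \cite{BLNH25}]\label{fact:matrix}
Let $J$ be a fixed graph and let $U,U'\subseteq V(J)$. Suppose there are $s$ vertex-disjoint paths from $U$ to $U'$, length zero allowed, and $h$ isolated vertices outside $U\cup U'$. Give the vertices of $J$ pairwise disjoint label sets in $[n]$. Let $M$ be the matrix whose $(\psi,\psi')$ entry is the sum of $\prod_{e\in E(J)}A_{\phi(e)}$ over labellings $\phi$ with $\phi|_U=\psi$ and $\phi|_{U'}=\psi'$. Then $\E\|M\|\le\tO(n^{(|V(J)|+h-s)/2})$.
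\end{fact}

For a set $\mathcal E$ of vertex pairs, let $V(\mathcal E)$ be the set of vertices it covers, and let $\chi_{\mathcal E}=\prod_{ab\in\mathcal E}A_{ab}$.

\begin{fact}[\cite{BHK16}]\label{fact:pc}
Fix $\delta\in(0,\frac12)$, an even $d$, and an integer $\tau\ge Cd/\delta$, where $C$ is an absolute constant. Let $\rho=n^{-1/2-\delta}$. For $|S|\le d$ define
\[
\pE_G\Big[\prod_{a\in S}\xi_a\Big]=\sum_{\mathcal E:\ |V(\mathcal E)\cup S|\le\tau}\rho^{|V(\mathcal E)\cup S|}\,\chi_{\mathcal E},
\]
and extend this linearly using $\xi_a^2=\xi_a$. With probability $1-o(1)$ over $G\sim\Gn$, we have $\pE_G[p^2]\ge0$ for all $p$ of degree at most $d/2$.
\end{fact}

By orthogonality of the characters, whenever $|S|\le d$ and $|V(\mathcal E)\cup S|\le\tau$,
\begin{equation}\label{eq:calib}
\E_G\,\pE_G\Big[\chi_{\mathcal E}\prod_{a\in S}\xi_a\Big]=\rho^{|V(\mathcal E)\cup S|}.
\end{equation}
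This is also the mean of $\chi_{\mathcal E}\prod_{a\in S}\xi_a$ when each vertex joins a planted clique independently with probability $\rho$.

\subsection{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:partite}]
(a) Assign each element of $[n]$ independently and uniformly to one of the sets $L_v$. Then $T_H=|V|^{|V|}\,\E_LT_L$, so $\E\|T_H\|\lesssim\lambda$. Markov's inequality finishes the proof.

(b) The tensor $T_H(G^s)$ is a multilinear polynomial in $s$ of degree at most $|E|$. Let $\widehat T$ be the coefficient of $\prod_{e\in E}s_e$. A map $\phi$ contributes to $\widehat T$ exactly when it sends one edge of $H$ into each of the $|E|$ blocks. Since $H$ has no isolated vertices, each $L_v$ then contains a vertex of the image, and hence exactly one. So $\phi(v)\in L_{\sigma(v)}$ for some automorphism $\sigma$ of $H$.

Restrict $\widehat T$ to $\prod_{t\in R}L_t$. Only the automorphisms that fix every terminal survive, and each contributes $T_L(G)$. Thus $\|\widehat T\|\ge\|T_L(G)\|$. Finally, $\widehat T$ is a signed average of the tensors $T_H(G^s)$, so one of them has norm at least $\|\widehat T\|$.

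(c) Choose $K$ mutually disjoint families $L^1,\dots,L^K$ with all parts of size $N$. Flip their blocks by independent uniform signs $s^j_e$. The resulting graph $G^s$ is again distributed as $\Gn$, so it suffices to bound $\|T_H(G^s)\|$ from below. This tensor has degree at most $|E|$ in $s$. As in (b), the coefficient $\widehat T_j$ of $\prod_es_e^j$ has norm at least $\|T_{L^j}(G)\|$.

The tensors $T_{L^j}(G)$ are independent. So with probability $1-o(1)$ there is a set $\mathcal J$ of $\Omega(K)$ indices with $\|\widehat T_j\|\ge\lambda$. Fix such a $G$. For $j\in\mathcal J$, take a linear functional $\varphi_j$ of dual norm $1$ with $\varphi_j(\widehat T_j)\ge\lambda$, and let $\varphi=\frac1K\sum_{j\in\mathcal J}\pm\varphi_j$ with random signs. For each $j\in\mathcal J$, we have $|\varphi(\widehat T_j)|\ge\lambda/K$ with probability at least $\frac12$. Fix signs for which this holds for at least half of $\mathcal J$.

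Fact~\ref{fact:poly}(c) now applies to the real polynomial $s\mapsto\varphi(T_H(G^s))$. Since $\varphi$ has dual norm at most $1$, we get $\|T_H(G^s)\|\ge|\varphi(T_H(G^s))|\ge\lambda/(2K)$ with probability $1-o(1)$.
\end{proof}

\end{document}
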